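\documentclass[letterpaper,10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Tw}{\mathcal{T}}
\newcommand{\Prob}{\operatorname{Prob}}
\newcommand{\heps}{\hat{\epsilon}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\title{A Short Proof of the Regret Bound for Online Optimization of
Distributionally Uncertain Dynamic Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the probabilistic regret bound of Li,
Fooladivanda and Mart\'inez for an online accelerated-gradient method
acting on a system with unknown dynamics and unknown noise distribution.
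Subtracting a linear function of time makes the objectives decrease
pointwise without changing their gradients. The classical one-step
inequality for Nesterov's method then telescopes against a single
minimizer, the one at the start of the data window. The argument
dispenses with the error system, the matrix inequalities and the exact
reformulations of the original proof, and it avoids an invalid step
there. We also derive the confidence level from textbook results. The
finite-time bound is recovered in its stated form, and it holds against
every feasible decision. The accompanying limit statement is proved under
the vanishing-radius premise of its original proof; an example shows that
it is false without some such premise.
\end{abstract}

\section{Introduction}
An online controller often has to act while its model of the plant is
still being estimated. Distributionally Robust Optimization (DRO)
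accounts for the resulting errors by minimizing the worst expected loss
over a set of plausible distributions. When this set is updated at every
sample, and only one gradient step fits between samples, the controller
follows a moving objective that it never has time to minimize. The main
theorem of Li, Fooladivanda and Mart\'inez~\cite[Theorem~V.1]{LFM} bounds
the instantaneous regret of such a controller by four terms, due to
initialization, time variation, smoothing and learning. Our purpose is to
obtain this theorem from the usual argument for a fixed objective.

\textit{Literature Review.}
The accelerated-gradient method is due to Nesterov~\cite{Nes}. Its
projected version has a well-known short analysis, in which a three-point
inequality is evaluated at a convex combination of the iterate and a
comparator~\cite{BT09,Tse}. We use that computation unchanged. The proof
in~\cite{LFM} instead adapts the dissipativity approach of~\cite{HL}. It
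measures each iterate against the current minimizer, so the motion of the
minimizers enters as an input, and the analysis is carried out with
$5\times5$ block matrices. We know of no other proof of the theorem.

For time-varying objectives, the work~\cite{MBD} bounds tracking errors
through strong convexity or regularization. For strongly convex
objectives with a common minimizer, \cite[Lemma~III.6]{Rog} shows that
Nesterov's potential grows only when the objective rises at the new
iterate. Holding a comparator fixed over a block of rounds, and paying
for it with the variation of the function values, is an idea
from non-stationary optimization~\cite{BGZ}. The work closest to ours is
that of Kamijima, Marumo and Takeda~\cite{KMT}, who combine a fixed
comparator with potential functions to bound the gap at every round
without strong convexity. Their accelerated methods use other momentum
rules and have better long-run guarantees, but these results do not cover
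the algorithm of~\cite{LFM}. On the statistical side, the ambiguity sets
and the parameter estimator come from~\cite{LFM2}, and the regularized
form of the worst-case loss is standard in Wasserstein DRO~\cite{EK}.

\textit{Statement of Contributions.}
We subtract the accumulated variation bound from the objectives and fix
the comparator at the \emph{oldest} minimizer in the window. With these
two choices, time variation produces no error term in the recursion, and
undoing the subtraction gives exactly the variation term of~\cite{LFM}.
The entire analysis of the algorithm is Lemma~\ref{lem:track}. Given the
probabilistic guarantee that~\cite{LFM} imports from~\cite{LFM2}, the
regret bound follows in one more line. To be self-contained, we also
prove the part of that guarantee which is needed, from Bronshtein's
covering bound and Dudley's inequality. No result of~\cite{LFM}
or~\cite{LFM2} is assumed. Remarks~\ref{rem:W} and~\ref{rem:limit}
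explain two corrections that the original treatment requires.

\section{Notations}
The symbols $\|\cdot\|$ and $\|\cdot\|_\infty$ stand for the Euclidean
and maximum norms, and $[r]_+:=\max\{r,0\}$. We write $\Pi_\U$ for the
Euclidean projection onto $\U$ and $\sigma_{\min}(A)$ for the least
singular value of $A$. The $1$-Wasserstein distance
$d_W(\mathbb{P},\mathbb{Q})$ is the supremum of
$\E_{\mathbb{P}}\phi-\E_{\mathbb{Q}}\phi$ over $1$-Lipschitz functions
$\phi$. The state dimension is $n$, and $d:=\max\{n,2\}$.

\section{Problem Statement and Ambiguity Set Learning}
We recall the setting of~\cite{LFM}. The state $x_t\in\R^n$ obeys
\begin{equation*}
  x_{t+1}=f(t,x_t,u_t)+w_t,
\end{equation*}
where the decision $u_t$ lies in a compact convex set $\U\subset\R^m$ of
diameter $D$.

\begin{assumption}[Sub-Gaussian disturbances]\label{as:noise}
The $w_t$ are independent copies of a zero-mean vector $w$ such that, for
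some $\sigma>0$, $\E e^{\langle y,w\rangle}\le e^{\sigma^2\|y\|^2/2}$ for
all $y\in\R^n$. In particular, $\E\|w\|\le\sigma\sqrt n$.
\end{assumption}

Given a loss $\ell$ and the current state, we would like to solve
\begin{equation}\label{eq:P}\tag{P}
  \min_{u\in\U}\;J_t(u),\qquad
  J_t(u):=\E_w\big[\ell\big(u,f(t,x_t,u)+w\big)\big].
\end{equation}
Neither $f$ nor the law of $w$ is known. The regret of implementing $u_t$
in place of a decision $u_t^\star$ is
\begin{equation*}
  R_t:=J_t(u_t)-J_t(u_t^\star).
\end{equation*}

\subsection{Online Construction of the Ambiguity Set}
\begin{assumption}[Linear parametrization]\label{as:param}
There are known functions $f^{(1)},\dots,f^{(p)}$, continuous in $u$, and
an unknown $\alpha^\star\in\R^p$ with $f=\sum_i\alpha_i^\star f^{(i)}$.
\end{assumption}

Fix a horizon $T_0\in\{1,2,\dots,\infty\}$. At time $t\ge2$, put
\begin{equation*}
  T:=\min\{t-1,T_0\},\qquad s:=t-T,\qquad \Tw:=\{s,\dots,t-1\},
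\end{equation*}
and abbreviate $f_k^{(i)}:=f^{(i)}(k,x_k,u_k)$. The estimator
of~\cite{LFM2} uses matrices $P_k$ with $\|P_kf_k^{(i)}\|\le\eta$ and
sets $\alpha:=A^\dagger\boldsymbol b$, where
\begin{equation*}
  A_{ij}:=\frac1T\sum_{k\in\Tw}\langle f_k^{(j)},P_kf_k^{(i)}\rangle,
  \qquad
  \boldsymbol b_i:=\frac1T\sum_{k\in\Tw}\langle x_{k+1},P_kf_k^{(i)}\rangle .
\end{equation*}
We take $A$ to be invertible at the times for which a guarantee is
claimed. Let $c\ge e\sigma\eta\sqrt{np}/\sigma_{\min}(A)$, and let
$\gamma:=\kappa c$ for a fixed $\kappa>\sqrt2$. The predicted states and
the variation of the predictors are
\begin{equation*}
  \xi_k(u):=x_{k+1}+\sum_{i=1}^p\alpha_i\big(f^{(i)}(t,x_t,u)-f_k^{(i)}\big),
  \qquad
  H_t(u):=\frac1T\sum_{k\in\Tw}\sum_{i=1}^p
  \big\|f^{(i)}(t,x_t,u)-f_k^{(i)}\big\|.
\end{equation*}
For $\beta\in(0,1)$, the ambiguity set $\mathcal P_{t+1}(u)$ is the
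$d_W$-ball around the empirical distribution of the $\xi_k(u)$,
$k\in\Tw$, with radius
\begin{equation}\label{eq:radius}
  \heps_t(u):=\epsilon+\gamma H_t(u),\qquad
  \epsilon:=\sqrt{\frac{2nM\sigma^2}{T}\ln\frac1\beta}+C_1T^{-1/d}.
\end{equation}
The constants $M$ and $C_1$ are left unspecified in~\cite{LFM}. Our proof
works with $M=2$ and a $C_1$ depending only on $n$ and $\sigma$, or with
any larger values. The confidence level is
\begin{equation*}
  \rho(t):=(1-\beta)(1-\omega),\qquad
  \omega:=\exp\Big(-\frac{(\gamma^2-\sqrt2c\gamma)T}
  {2\sqrt2(c\gamma+\sqrt2c^2)}\Big)
  =\exp\Big(-\frac{(\kappa^2-\sqrt2\kappa)T}{2\sqrt2\kappa+4}\Big).
\end{equation*}

\begin{remark}[On the learning parameters]
Two conventions above are implicit in~\cite{LFM}. Since $c$ depends on
the data, the ratio $\gamma/c$ is fixed so that $\rho(t)$ is not random.
Invertibility of $A$ makes $\alpha^\star$ identifiable. Without it, a
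predictor could vanish on all past data and still have an arbitrarily
large effect on $J_t$.
\end{remark}

\section{A Tractable Problem Reformulation}
The robust counterpart of~\eqref{eq:P} is
\begin{equation}\label{eq:P1}\tag{P1}
  \min_{u\in\U}\;\sup_{\mathbb Q\in\mathcal P_{t+1}(u)}
  \E_{\mathbb Q}[\ell(u,x)].
\end{equation}

\begin{assumption}[Convex Lipschitz losses]\label{as:loss}
The loss $\ell$ is continuous, and $\ell(u,\cdot)$ is convex and
$L(u)$-Lipschitz for a continuous function $L\ge0$.
\end{assumption}

The algorithm works with the regularized problem
\begin{equation}\label{eq:P2}\tag{P2}
  G_t^\star:=\min_{u\in\U}G_t(u),\qquad
  G_t(u):=\frac1T\sum_{k\in\Tw}\ell(u,\xi_k(u))+L(u)\heps_t(u).
\end{equation}
Each $G_t$ is built from its own window. The initial objectives $G_0$ and
$G_1$, which have no window, may be any continuous functions satisfying
Assumption~\ref{as:smooth} below.

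\begin{remark}[Equivalence of the two problems]
Suppose, as in~\cite{LFM}, that for each $u$ the gradient of
$\ell(u,\cdot)$ has norm $L(u)$ at some $\xi_k(u)$.
Then~\eqref{eq:P1} and~\eqref{eq:P2} have the same objective. The
supremum is at most $G_t(u)$ by the definition of $d_W$. Moving that atom
a distance $T\heps_t(u)$ along the gradient stays in the ball and, by
convexity, attains $G_t(u)$. So $G_t^\star$ is also the value
of~\eqref{eq:P1}. Our proof does not use this fact.
\end{remark}

Probability enters the regret bound only through the next lemma. The
proofs are collected in the appendix.

\begin{lemma}[Accuracy of~\eqref{eq:P2}]\label{lem:prob}
Let Assumptions~\ref{as:noise}, \ref{as:param} and~\ref{as:loss} hold,
and let $t\ge2$. With probability at least $\rho(t)$,
\begin{equation}\label{eq:sandwich}
  J_t(u)\le G_t(u)\le J_t(u)+2L(u)\heps_t(u)\qquad\text{for all }u\in\U.
\end{equation}
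\end{lemma}

The inequalities~\eqref{eq:sandwich} are immediate whenever the true law
of the next state belongs to $\mathcal P_{t+1}(u)$. A reader who accepts
that guarantee from~\cite[Theorem~III.1]{LFM} may therefore skip the
proof of the lemma.

\section{Online Algorithm and Its Regret}
The algorithm of~\cite{LFM} smooths~\eqref{eq:P2} and takes one
accelerated step per sample.

\noindent\textbf{Step 1: (Smoothing of~\eqref{eq:P2})}
Fix $\mu>0$, and let $g_k$ be the smoothed objective, denoted
$G_\mu(k,\cdot)$ in~\cite{LFM}. We use only its defining properties.

\begin{assumption}[Smoothed objectives]\label{as:smooth}
Each $g_k:\R^m\to\R$ is convex with a $(b_k/\mu)$-Lipschitz gradient, and
$g_k\le G_k\le g_k+a_k\mu$ on $\U$, where $a_k,b_k>0$.
\end{assumption}

This covers the Moreau envelope of a convex Lipschitz $G_k$ and the
term-by-term smoothings of both problem classes in~\cite{LFM};
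see~\cite{BT12}. At time $t$ we write $a:=a_t$, and we let $\bar L$ be a
variation bound over the window, possibly depending on $t$ and the data:
\begin{equation}\label{eq:var}
  |g_{k+1}(u)-g_k(u)|\le\bar L\qquad\text{for }u\in\U,\ k\in\Tw.
\end{equation}
In~\cite{LFM}, $\bar L$ refers to $G_k$ in the theorem and to $g_k$ in
its proof. For the Moreau envelope
$g_k(u)=\min_{z\in\U}\{G_k(z)+\|z-u\|^2/(2\mu)\}$, a bound for $G_k$
implies the same bound for $g_k$.

\noindent\textbf{Step 2: (The solution system)}
Let $\delta_{-1}:=1$ and $\delta_k:=(1+\sqrt{1+4\delta_{k-1}^2})/2$, so
that
\begin{equation}\label{eq:delta}
  \delta_k^2-\delta_k=\delta_{k-1}^2,\qquad \delta_{k-1}\ge(k+2)/2.
\end{equation}
From $y_0=u_0\in\U$, with any step sizes $0<\varepsilon_k\le\mu/b_k$, the
decisions are generated by
\begin{equation}\label{eq:alg}
  u_{k+1}=\Pi_\U\big(y_k-\varepsilon_k\nabla g_k(y_k)\big),\qquad
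  y_{k+1}=u_{k+1}+\frac{\delta_k-1}{\delta_{k+1}}(u_{k+1}-u_k).
\end{equation}
The momentum is indexed as in~\cite[Appendix~B]{LFM}. Put
$z_k:=u_k+\delta_k(y_k-u_k)$, let $v$ minimize $G_s$ over $\U$, and
define
\begin{align}
  F_t&:=\max_{k\in\Tw}|G_{k+1}^\star-G_k^\star|+\bar L,\notag\\
  W_t&:=\Big[\delta_{s-1}^2\big(g_s(u_s)-G_s^\star\big)
  +\sum_{k\in\Tw}\frac{\|z_k-v\|^2-\|z_{k+1}-v\|^2}{2\varepsilon_k}\Big]_+ .
  \label{eq:W}
\end{align}

\begin{theorem}[Probabilistic regret bound]\label{thm:main}
Let Assumptions~\ref{as:noise}, \ref{as:param}, \ref{as:loss}
and~\ref{as:smooth} hold, and let $u_t$ be generated by~\eqref{eq:alg}.
Let $u_t^\star$ be a solution of~\eqref{eq:P1}, or any other, possibly
data-dependent, point of $\U$.

\noindent(1) For every $t\ge2$,
\begin{equation}\label{eq:main}
  \Prob\Big(R_t\le\frac{4W_t}{(t+2)^2}+TF_t+a\mu
  +2L(u_t^\star)\heps_t(u_t^\star)\Big)\ge\rho(t).
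\end{equation}
Here $W_t$ is controlled by the state at time $s=t-T$ and the step sizes:
\begin{equation}\label{eq:Wbound}
  W_t\le\delta_{s-1}^2\big(G_s(u_s)-G_s^\star\big)
  +\frac{\|z_s-v\|^2}{2\varepsilon_s}
  +\frac{D^2}{2}\sum_{k=s+1}^{t-1}\delta_{k-1}^2
  \Big[\frac1{\varepsilon_k}-\frac1{\varepsilon_{k-1}}\Big]_+ ,
\end{equation}
and the last sum vanishes when the step is constant over the window.

\noindent(2) Let all data be assimilated, that is, $T=t-1$. Suppose that,
almost surely, $\heps_t(u_t)$ and $\heps_t(u_t^\star)$ tend to zero and
$\liminf_tF_t>0$. Then
\begin{equation}\label{eq:limit}
  \liminf_{t\to\infty}\Prob\big(R_t\le TF_t+a\mu\big)\ge1-\beta,
\end{equation}
and in fact the probability tends to one.
\end{theorem}

\textit{Idea of the Proof.} The system~\eqref{eq:alg} cannot distinguish
$g_k$ from $g_k-G_s^\star-(k-s)\bar L$. The latter functions decrease
with $k$ and are nonpositive at $v$. The static analysis of Nesterov's
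method needs nothing more, and it bounds their value at the iterate by
$4W_t/(t+2)^2$. Restoring the subtracted constants and passing from
$G_s^\star$ to $G_t^\star$ costs $TF_t$.

\begin{remark}[On the term $W_t$]\label{rem:W}
The statement in~\cite{LFM} describes $W_t$ only as depending on the
state at time $t-T$. The formula in its proof contains the sum
in~\eqref{eq:W}, with the moving minimizers $u_{k-1}^\star$ and
$u_k^\star$ in place of the two occurrences of $v$. Their motion is
discarded there through the assertion $N_{2,t}\preceq0$, which cannot
hold because that matrix has a zero diagonal entry in a nonzero row. The
resulting tracking estimate also fails. If every $g_k$ is zero, the
iterates stay at $u_0$, and choosing $u_k^\star=u_0$ except at $k=t-1$
gives a negative bound on a zero gap. Fixing the comparator removes this
difficulty.
\end{remark}

\begin{remark}[On the hypotheses of the limit statement]\label{rem:limit}
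In~\cite{LFM}, the vanishing of the radius is used in the proof
of~\eqref{eq:limit} but is not listed as a hypothesis. Some such
condition is necessary. Take $n=p=1$, $\U=[0,1]$, $\ell(u,x)=x$, $L=1$,
$w=0$ and $f^{(1)}=1+t^2u$, with $P_k=\eta=1$, $c=e\sigma$ and
$\alpha^\star=-\gamma$. Start from $u_0=0$ and $G_0=G_1=0$. By induction,
$u_t=0$, and $G_t=\epsilon-\gamma$ is constant in $u$ and serves as its
own smoothing. Thus $u_t^\star=1$ solves~\eqref{eq:P1} and
$R_t=\gamma t^2$, whereas $TF_t=O(t)$ for a constant $\bar L$.

The condition on $F_t$ holds if $\bar L$ is a positive constant. It also
holds as soon as $g_k|_\U$ or $G_k^\star$ changes once at some $k\ge1$.
For a time-invariant pair $(G,g)$ with constant step and constant $a$, it
can be dropped if the minimizers of $g$ minimize $G$, as they are taken
to do in~\cite{LFM}. Indeed, Lemma~\ref{lem:track} with $g$ in place of
$G$ gives $g(u_t)\to\min_\U g$. Compactness then gives
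$G(u_t)\to\min_\U G$, and~\eqref{eq:limit} follows
from~\eqref{eq:transfer} below, since $a\mu>0$ and $\rho(t)\to1-\beta$.
\end{remark}

\section{Conclusions}
We obtained the regret bound of~\cite{LFM} by applying the static
analysis of Nesterov's method to a decreasing sequence of objectives. The
finite-time bound does not require the smoothing to preserve minimizers,
nor the robust reformulation to be exact. Since it holds against any
feasible decision, it also bounds the regret with respect to a solution
of the true problem~\eqref{eq:P}.

\appendix
\subsection{Analysis of the Solution System}
\begin{lemma}[Tracking estimate]\label{lem:track}
Under Assumption~\ref{as:smooth}, for every realization of the data and
every $t\ge2$, the bound~\eqref{eq:Wbound} holds and
\begin{equation*}
  G_t(u_t)-G_t^\star\le\frac{4W_t}{(t+2)^2}+TF_t+a\mu .
\end{equation*}
\end{lemma}

\begin{proof}
For $s\le k\le t$, let
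\begin{equation*}
  h_k:=g_k-G_s^\star-(k-s)\bar L .
\end{equation*}
By~\eqref{eq:var}, $h_s\ge h_{s+1}\ge\dots\ge h_t$ on $\U$. Since
$g_s(v)\le G_s(v)=G_s^\star$, it follows that $h_k(v)\le0$.

Fix $k\in\Tw$. As $\nabla h_k=\nabla g_k$, the point $u_{k+1}$ minimizes
over $\U$ the $(1/\varepsilon_k)$-strongly convex function
\begin{equation*}
  Q(u):=h_k(y_k)+\langle\nabla h_k(y_k),u-y_k\rangle
  +\frac{\|u-y_k\|^2}{2\varepsilon_k},
\end{equation*}
and $Q\ge h_k$ because $\varepsilon_k\le\mu/b_k$. Hence, for any
$q\in\U$,
\begin{equation}\label{eq:three}
  h_{k+1}(u_{k+1})\le Q(u_{k+1})
  \le Q(q)-\frac{\|u_{k+1}-q\|^2}{2\varepsilon_k}
  \le h_k(q)+\frac{\|y_k-q\|^2-\|u_{k+1}-q\|^2}{2\varepsilon_k},
\end{equation}
where the last step uses the convexity of $h_k$. Choose
$q:=(1-1/\delta_k)u_k+v/\delta_k$. Convexity, $h_k(v)\le0$
and~\eqref{eq:delta} give $\delta_k^2h_k(q)\le\delta_{k-1}^2h_k(u_k)$.
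Also, \eqref{eq:alg} gives $z_{k+1}=\delta_ku_{k+1}-(\delta_k-1)u_k$, so
\begin{equation}\label{eq:z}
  \delta_k(y_k-q)=z_k-v,\qquad \delta_k(u_{k+1}-q)=z_{k+1}-v.
\end{equation}
Multiplying~\eqref{eq:three} by $\delta_k^2$, we obtain
\begin{equation*}
  \delta_k^2h_{k+1}(u_{k+1})\le\delta_{k-1}^2h_k(u_k)
  +\frac{\|z_k-v\|^2-\|z_{k+1}-v\|^2}{2\varepsilon_k}.
\end{equation*}
Summing over $k\in\Tw$ yields $\delta_{t-1}^2h_t(u_t)\le W_t$.
By~\eqref{eq:delta} and $W_t\ge0$,
\begin{equation*}
  G_t(u_t)-G_t^\star
  \le h_t(u_t)+T\bar L+(G_s^\star-G_t^\star)+a\mu
  \le\frac{4W_t}{(t+2)^2}+TF_t+a\mu .
\end{equation*}
For~\eqref{eq:Wbound}, sum by parts in~\eqref{eq:W}, as in~\cite{Zin},
and use $g_s\le G_s$ together with $\|z_{k+1}-v\|\le\delta_kD$, which
follows from~\eqref{eq:z}.
\end{proof}

\subsection{Proofs of the Theorem and the Accuracy Lemma}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
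(1) On the event~\eqref{eq:sandwich},
\begin{equation}\label{eq:transfer}
  R_t\le G_t(u_t)-G_t(u_t^\star)+2L(u_t^\star)\heps_t(u_t^\star)
  \le G_t(u_t)-G_t^\star+2L(u_t^\star)\heps_t(u_t^\star).
\end{equation}
Lemmas~\ref{lem:track} and~\ref{lem:prob} now give~\eqref{eq:main}.

(2) We show that a vanishing radius forces $R_t=O(\sqrt t)$. Let
$S_t(u):=\sum_i\|f^{(i)}(t,x_t,u)\|$, and let $\bar S_t$ be the average
of $S_k(u_k)$ over $1\le k<t$. Each row of $A$ has norm at most
$\eta\bar S_t$, so $\sigma_{\min}(A)\le\eta\bar S_t$ and
$\gamma\ge\sigma/\bar S_t$. For large $t$ and $u\in\{u_t,u_t^\star\}$,
\begin{equation*}
  S_t(u)\le\bar S_t+H_t(u)\le\big(1+\heps_t(u)/\sigma\big)\bar S_t
  \le\tfrac32\bar S_t .
\end{equation*}
Thus $\bar S_{t+1}\le(1+\frac1{2t})\bar S_t$, and $\bar S_t=O(\sqrt t)$.
For the same two decisions,
\begin{equation*}
  |J_t(u)|\le|\ell(u,0)|
  +L(u)\big(\|\alpha^\star\|_\infty S_t(u)+\sigma\sqrt n\big)=O(\sqrt t).
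\end{equation*}
Since $TF_t$ grows at least linearly, almost surely $R_t\le TF_t$ for all
large $t$.
\end{proof}

It remains to prove Lemma~\ref{lem:prob}. Let $\mathcal C$ be the class
of convex $1$-Lipschitz functions $\phi:\R^n\to\R$ with $\phi(0)=0$, and
put
\begin{equation*}
  Z:=\sup_{\phi\in\mathcal C}
  \Big|\frac1T\sum_{k\in\Tw}\phi(w_k)-\E\phi(w)\Big|,\qquad
  \bar w:=\frac1T\sum_{k\in\Tw}\|w_k\|.
\end{equation*}
Using only convex test functions avoids the logarithm that the
Wasserstein rate carries when $n=2$, which is absent
from~\eqref{eq:radius}. We rely on two standard results.

\textit{Bronshtein's bound} (\cite{Bro}; see~\cite[Theorem~3.2]{GS}).
There is a constant $K_n$ such that, for $0<\tau\le r$, some subset of
$\mathcal C$ with at most $\exp(K_n(r/\tau)^{n/2})$ elements approximates
every $\phi\in\mathcal C$ within $\tau$ on the ball $\|x\|\le r$.

\textit{Symmetrization and Dudley's inequality}
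(\cite[Proposition~4.11 and Theorem~5.22]{Wai}). Let $N(\tau)$ be the
$\tau$-covering number of $\mathcal C$ in the seminorm
$\|\phi\|_T:=(T^{-1}\sum_k\phi(w_k)^2)^{1/2}$. For a universal constant
$K$,
\begin{equation}\label{eq:dudley}
  \E Z\le K\,\E\inf_{\theta>0}\Big\{\theta+T^{-1/2}
  \int_\theta^\infty\sqrt{\ln N(\tau)}\,\mathrm d\tau\Big\}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:prob}]
\textit{(a) Reduction to the noise.} We start from two identities used
in~\cite{LFM2}, both obtained by substituting
$x_{k+1}=\sum_i\alpha_i^\star f_k^{(i)}+w_k$:
\begin{align*}
  \xi_k(u)-f(t,x_t,u)-w_k
  &=\sum_i(\alpha_i-\alpha_i^\star)\big(f^{(i)}(t,x_t,u)-f_k^{(i)}\big),\\
  \big(A(\alpha-\alpha^\star)\big)_i
  &=\frac1T\sum_k\langle w_k,P_kf_k^{(i)}\rangle .
\end{align*}
Up to an additive constant, $\ell(u,f(t,x_t,u)+\cdot\,)$ belongs to
$L(u)\mathcal C$. The first identity therefore gives, for all $u$,
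\begin{equation*}
  \Big|\frac1T\sum_k\ell(u,\xi_k(u))-J_t(u)\Big|
  \le L(u)\big(Z+\|\alpha-\alpha^\star\|_\infty H_t(u)\big).
\end{equation*}
The second gives $\|\alpha-\alpha^\star\|_\infty\le
\sqrt p\,\eta\bar w/\sigma_{\min}(A)\le c\bar w/(e\sigma\sqrt n)$.
So~\eqref{eq:sandwich} holds whenever $Z\le\epsilon$ and
$\bar w\le e\kappa\sigma\sqrt n$.

\textit{(b) The mean of $Z$.} Let $\nu:=(T^{-1}\sum_k\|w_k\|^6)^{1/6}$.
If $\nu=0$, the infimum in~\eqref{eq:dudley} is zero. Otherwise, let
$0<\tau\le1$ and $r:=\nu/\sqrt\tau$. Outside the ball of radius $r$, two
members of $\mathcal C$ differ by at most $2\|x\|\le2\|x\|^3/r^2$. If
they agree within $\nu\tau$ on the ball, their $\|\cdot\|_T$-distance is
thus at most $\nu\tau+2\nu^3/r^2=3\nu\tau$. Bronshtein's bound gives
$\ln N(3\nu\tau)\le K_n\tau^{-3d/4}$, while $N(3\nu)=1$. For
$\tau_0:=T^{-1/d}$, since $d\ge2$,
\begin{equation*}
  T^{-1/2}\int_{\tau_0}^1\tau^{-3d/8}\,\mathrm d\tau
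  \le T^{-1/2}\tau_0^{1-d/2}\int_0^1\tau^{d/8-1}\,\mathrm d\tau
  \le4\tau_0 .
\end{equation*}
Take $\theta=3\nu\tau_0$ in~\eqref{eq:dudley}. As
$\E\nu\le(\E\|w\|^6)^{1/6}$, we get $\E Z\le C_0T^{-1/d}$, with $C_0$
depending only on $n$ and $\sigma$.

\textit{(c) Deviations.} Let $Y$ be $Z$ or $\bar w$; each is
$(1/T)$-Lipschitz in every $w_k$. We use the sub-Gaussian version of the
bounded-differences argument~\cite{Kon}. Given the past, each Doob
martingale increment of $Y$ has the form $\psi(w)-\E\psi(w)$ with $\psi$
being $(1/T)$-Lipschitz. Let $w'$ be an independent copy of $w$, and let
$\zeta$ be an independent uniform vector in $\{-1,1\}^n$. Then
\begin{equation*}
  \E e^{\lambda(\psi(w)-\E\psi(w))}
  \le\E\cosh\frac{\lambda\|w-w'\|}{T}
  \le\E\cosh\frac{\lambda\langle\zeta,w-w'\rangle}{T}
  \le e^{n\sigma^2\lambda^2/T^2}.
\end{equation*}
The first step uses Jensen's inequality and symmetry, the second the
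convexity of $\cosh\sqrt{\,\cdot\,}$, and the third
Assumption~\ref{as:noise}. Multiplying over the $T$ increments and
applying Chernoff's bound, we find
\begin{equation}\label{eq:tail}
  \Prob\big(Y>\E Y+2\sigma\sqrt n\,y\big)\le e^{-Ty^2},\qquad y\ge0.
\end{equation}

\textit{(d) The confidence level.} Let $M:=2$ and
$C_1:=C_0+2\sigma\sqrt n$. In~\eqref{eq:tail} take
$y=\sqrt{\ln(2/\beta)/T}\le\sqrt{\ln(1/\beta)/T}+T^{-1/d}$. This gives
$\Prob(Z>\epsilon)\le\beta/2$. Next take $y=\kappa$. Since
$\kappa>\sqrt2$, we have $1+2\kappa\le e\kappa$ and
$\omega\ge e^{-\kappa^2T/4}$, so
$\Prob(\bar w>e\kappa\sigma\sqrt n)\le e^{-\kappa^2T}\le\omega/2$. By the
union bound, \eqref{eq:sandwich} has probability at least
$1-(\beta+\omega)/2\ge\min\{1-\beta,1-\omega\}\ge\rho(t)$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{LFM} D.~Li, D.~Fooladivanda, and S.~Mart\'inez, ``Online
optimization and ambiguity-based learning of distributionally uncertain
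dynamic systems,'' arXiv:2102.09111.

\bibitem{Nes} Y.~Nesterov, ``A method of solving a convex programming
problem with convergence rate $O(1/k^2)$,'' \emph{Soviet Mathematics
Doklady}, vol.~27, pp.~372--376, 1983.

\bibitem{BT09} A.~Beck and M.~Teboulle, ``A fast iterative
shrinkage-thresholding algorithm for linear inverse problems,''
\emph{SIAM Journal on Imaging Sciences}, vol.~2, no.~1, pp.~183--202,
2009.

\bibitem{Tse} P.~Tseng, ``On accelerated proximal gradient methods for
convex-concave optimization,'' manuscript, 2008.

\bibitem{HL} B.~Hu and L.~Lessard, ``Dissipativity theory for Nesterov's
accelerated method,'' in \emph{Int. Conf. on Machine Learning}, 2017.

\bibitem{MBD} L.~Madden, S.~Becker, and E.~Dall'Anese, ``Bounds for the
tracking error of first-order online optimization methods,''
arXiv:2003.02400, 2020.

\bibitem{Rog} A.~Rogozin, C.~A.~Uribe, A.~Gasnikov, N.~Malkovsky, and
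A.~Nedi\'c, ``Optimal distributed convex optimization on slowly
time-varying graphs,'' arXiv:1805.06045.

\bibitem{BGZ} O.~Besbes, Y.~Gur, and A.~Zeevi, ``Non-stationary
stochastic optimization,'' \emph{Operations Research}, vol.~63, no.~5,
pp.~1227--1244, 2015.

\bibitem{KMT} T.~Kamijima, N.~Marumo, and A.~Takeda, ``Accelerated
proximal gradient method for non-strongly convex time-varying
optimization,'' arXiv:2610.11425, 2026.

\bibitem{LFM2} D.~Li, D.~Fooladivanda, and S.~Mart\'inez, ``Online
learning of parameterized uncertain dynamical environments with
finite-sample guarantees,'' \emph{IEEE Control Systems Letters}, vol.~5,
2021; arXiv:2009.02390.

\bibitem{EK} P.~Mohajerin Esfahani and D.~Kuhn, ``Data-driven
distributionally robust optimization using the Wasserstein metric:
Performance guarantees and tractable reformulations,''
\emph{Mathematical Programming}, vol.~171, pp.~115--166, 2018.

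\bibitem{BT12} A.~Beck and M.~Teboulle, ``Smoothing and first order
methods: A unified framework,'' \emph{SIAM Journal on Optimization},
vol.~22, no.~2, pp.~557--580, 2012.

\bibitem{Zin} M.~Zinkevich, ``Online convex programming and generalized
infinitesimal gradient ascent,'' in \emph{Int. Conf. on Machine
Learning}, 2003.

\bibitem{Bro} E.~M.~Bronshtein, ``$\varepsilon$-entropy of convex sets
and functions,'' \emph{Siberian Mathematical Journal}, vol.~17,
pp.~393--398, 1976.

\bibitem{GS} A.~Guntuboyina and B.~Sen, ``Covering numbers for convex
functions,'' \emph{IEEE Transactions on Information Theory}, vol.~59,
no.~4, 2013; arXiv:1204.0147.

\bibitem{Wai} M.~J.~Wainwright, \emph{High-Dimensional Statistics: A
Non-Asymptotic Viewpoint}. Cambridge University Press, 2019.

\bibitem{Kon} A.~Kontorovich, ``Concentration in unbounded metric spaces
and algorithmic stability,'' in \emph{Int. Conf. on Machine Learning},
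2014.
\end{thebibliography}
\end{document}
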